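\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prob}{Problem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{assum}{Assumption}
\newcommand{\re}{{\mathbb{R}}}
\newcommand{\dd}{{\mathrm{d}}}
\newcommand{\ii}{{\mathrm{i}}}
\newcommand{\Sp}{{\mathcal{S}}}
\newcommand{\ipr}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\Rea}{Re}
\DeclareMathOperator{\Ima}{Im}

\begin{document}

\title[Sampling Conditions for Monotone Spline Transitions]{Sampling Conditions for Monotone Spline\\ Transitions in Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we ask when a monotone control theoretic spline, with knots only at the sampling instants, can pass from one constant level to another. For a minimal single-input single-output system $P(s)$, we show that some sampling admits such a transition if and only if $sP(s)P(-s)$ has no real zero. We then find how fine the sampling must be for systems with an integrator and no zeros. If the imaginary parts of the poles are bounded by $\Omega$, then sampling gaps of at most $\pi/(\sqrt{2}\,\Omega)$ guarantee a transition on every sufficiently long interval. The required length depends on the system but not on the sampling instants. No larger bound on the gaps is valid for all orders. Uniform sampling works up to the Nyquist period $\pi/\Omega$, but for each period between the two bounds there are systems that lose all transitions under a jitter exponentially small in their order. The proof rests on a sharp Rolle theorem for differential operators with complex characteristic roots. A fifth-order example illustrates the effect of jitter.
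\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}
A {\em control theoretic spline} is a curve drawn by a linear system whose input is chosen to fit sampled data~\cite{SunEgeMar00,EgeMar}. When the data describe growth or a probability distribution, the curve should be {\em monotone}. Nagahara and Martin~\cite{NagMar13} gave a method for this case that applies to general linear systems and nonuniform sampling. They restrict the input to the subspace suggested by the representer theorem, so that all knots lie at the sampling instants, and optimize over the nondecreasing outputs. Their convergence theorem assumes that one of these outputs has a strictly positive derivative.

This assumption says little about the shapes that survive the restriction. The most basic shape is a {\em transition}, a nondecreasing curve that leaves the level $0$ and settles at the level $1$. Polynomial splines have transitions for any spacing of the knots. They are the integrated B-splines on which Ramsay's monotone regression is built~\cite{Ram88}. We ask which other systems have transitions, and how fast those systems must be sampled.

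The closest earlier work concerns B-splines of a differential operator whose characteristic roots satisfy $|\Ima s|\leq\Omega$. For uniform knots, these are convolution products~\cite{UnsBlu05}, and they are nonnegative up to the Nyquist spacing $\pi/\Omega$. For nonuniform knots, the standard sufficient conditions require a whole block of consecutive knots to fit within a critical length, which is at least $\pi/\Omega$~\cite{Sch07,CarMaiPen04,Spe21,RavManSpe22}. The block grows with the order $n$, so the resulting bound on a single gap in terms of $\Omega$ is of size $1/(n\Omega)$. There are also criteria for testing a given spline space~\cite{Maz11,BecCas16}. All these results concern splines of minimal support, whereas a transition may use many more knots. To our knowledge, the threshold for its existence has not been determined.

In this paper, we first show that a minimal system $P(s)$ has a transition for some sampling if and only if $sP(s)P(-s)$ has no real zero. Our main result concerns systems with an integrator and no zeros, whose poles satisfy $|\Ima s|\leq\Omega$. For these, the condition
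\[
 t_i-t_{i-1}\leq\frac{\pi}{\sqrt2\,\Omega}\quad\text{for all } i
\]
guarantees a transition on every interval longer than a constant that depends on $P$ and $\Omega$. The bound on the gaps involves neither the order nor the real parts of the poles, and it is the largest bound with this property. Thus the cost of irregular sampling is exactly a factor $\sqrt2$ over the Nyquist rate.

By duality, the main result is a Rolle theorem: if $f$ has a long enough sequence of zeros with gaps at most $\pi/(\sqrt2\,\Omega)$, then $L(\dd/\dd t)f$ has a zero. Here $L$ is any real polynomial with roots in $|\Ima s|\leq\Omega$, and the required length depends on $L$. P\'olya~\cite{Pol22} proved such a theorem on intervals where the operator is disconjugate; see also~\cite{Hoa87}. Our intervals may contain many oscillations of its solutions. We borrow the use of Wirtinger's inequality from irregular sampling~\cite{Gro92}, and the use of an auxiliary kernel with sign conditions in both time and frequency from linear programming bounds~\cite{CohElk03}. The obstruction by real zeros is familiar from the design of nonnegative impulse responses~\cite{Dar03}.

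Section~\ref{sec:definition} states the problem. Section~\ref{sec:formulation} rewrites it by the Laplace transform and identifies the systems that have transitions. Section~\ref{sec:main} proves the main result, and Section~\ref{sec:jitter} shows that its constant is sharp. An example follows in Section~\ref{sec:example}, and Section~\ref{sec:conclusion} concludes the paper.

\subsection*{Notation}
We write $D=\dd/\dd t$, and $\delta_t$ for the unit mass at $t$. The Laplace transform of a function or a measure $\nu$ is $\hat\nu(s)=\int e^{-st}\dd\nu(t)$. For a real polynomial $L$, $\ker L(D)$ is the space of real solutions of $L(D)\varphi=0$. The norm of $L^q(\re)$ is $\|\cdot\|_q$, and the inner product of $L^2(\re)$ is $\ipr{\cdot}{\cdot}$. Roots are counted with multiplicity.

\section{Monotone Transitions}
\label{sec:definition}
Consider a minimal single-input single-output system of order $n\geq1$,
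\[
 \dot x=Ax+Bu,\quad y=Cx,\quad x(0)=x_0,\qquad P(s):=C(sI-A)^{-1}B,
\]
and sampling instants $0<t_1<\dots<t_m=T$. Put $t_0:=0$ and
\[
 h_{\max}:=\max_{1\leq i\leq m}(t_i-t_{i-1}).
\]
As in~\cite{NagMar13}, the inputs are
\begin{equation}
 u=\sum_{i=1}^m\eta_i\phi_{t_i},\qquad
 \phi_t(\tau):=\begin{cases}Ce^{A(t-\tau)}B,&\tau<t,\\0,&\tau\geq t.\end{cases}
 \label{eq:input}
\end{equation}
Let $\Sp$ be the space of outputs on $[0,T]$ obtained from all $\eta\in\re^m$ and $x_0\in\re^n$. We call $y\in\Sp$ {\em feasible} if it is nondecreasing.

\begin{prob}[Monotone transition]
\label{prob:transition}
Given $[a,b]\subset(0,T)$, find a feasible $y$ such that $y=0$ on $[0,a]$ and $y=1$ on $[b,T]$.
\end{prob}

A solution is called a {\em transition on} $[a,b]$.

\begin{rem}
Transitions govern monotone interpolation. Suppose that $P$ has a pole at $0$, so that $\Sp$ contains the constants, and that every interval of length $\ell$ in $(0,T)$ carries a transition. Adding nonnegative multiples of transitions to a constant, we can interpolate any nondecreasing values at points of $(0,T)$ that are at least $\ell$ apart. If no transition exists, then by Proposition~\ref{prop:laplace} below no feasible curve interpolates $0,0,1,1$ at any four points.
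\end{rem}

\section{Formulation by the Laplace Transform}
\label{sec:formulation}
The problem depends on the system only through
\[
 H(s):=sP(s)P(-s).
\]

\begin{prop}
\label{prop:laplace}
For $[a,b]\subset(0,T)$, the following are equivalent:
\begin{enumerate}
\item[(i)] There is a transition on $[a,b]$.
\item[(ii)] A feasible curve takes the values $0,0,1,1$ at some points $a'<a<b<b'$.
\item[(iii)] There are a probability density $v$ supported in $[a,b]$ and a real measure $\nu=\sum_i\eta_i\delta_{t_i}$ such that $\hat v=H\hat\nu$.
\end{enumerate}
\end{prop}
\begin{proof}
Let $\Gamma$ be the causal function with transform $P(s)P(-s)$. It is continuous, and analytic on $(0,\infty)$. The function $\phi_{t_i}(\tau)-Ce^{A(t_i-\tau)}B$ vanishes for $\tau<t_i$ and has transform $e^{-st_i}P(-s)$. Hence the output for the input \eqref{eq:input} is, for all $t\geq0$,
\begin{equation}
 \begin{split}
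 y(t)&=y_0(t)+\sum_i\eta_i\Gamma(t-t_i),\\
 y_0(t)&:=Ce^{At}x_0+\int_0^tCe^{A(t-\tau)}B\sum_i\eta_iCe^{A(t_i-\tau)}B\,\dd\tau,
 \end{split}
 \label{eq:output}
\end{equation}
where $y_0$ is an exponential polynomial.

Clearly (i) implies (ii). Assume (ii), and choose $a''\in(a',a)$ and $b''\in(b,b')$ that are not sampling instants. Put $\tilde y(t):=\sum_{a''<t_i<b''}\eta_i\Gamma(t-t_i)$. By \eqref{eq:output}, $y-\tilde y$ is analytic on a neighborhood of $[a'',b'']$. It vanishes near $a''$, so $y=\tilde y$ on that neighborhood. Since $\tilde y$ is analytic on $[b'',\infty)$, it equals $1$ there. Thus $v:=D\tilde y$ satisfies (iii).

Assume (iii), and use its weights $\eta_i$ in \eqref{eq:input}. Then $y(t)=y_0(t)+\int_0^tv$, so it remains to make $y_0$ vanish. Let $p(s):=\det(sI-A)$. From $\hat v(0)=1$ we get $p(0)=0$. For $x_0=0$ we have $\hat y_0=P\hat u-\hat v/s$, where $\hat u$ and $\hat v$ are entire. Hence $p\hat y_0$ is entire. As $\hat y_0$ is rational and strictly proper, $p\hat y_0$ is a polynomial of degree less than $n$. By observability, some free response cancels $y_0$.
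\end{proof}

We shall twice use the following standard theorem of the alternative.

\begin{lem}
\label{lem:alternative}
Let $Z$ be a finite-dimensional space of continuous functions on a compact interval, whose only nonnegative element is $0$. Let $w$ be continuous on the interval and positive in its interior. Then there is a unique $\varphi\in Z$ such that $we^{-\varphi}$ is orthogonal to $Z$.
\end{lem}
\begin{proof}
The functional $\int we^{-\varphi}$ is strictly convex on $Z$ and tends to infinity along every ray. It therefore has exactly one critical point.
\end{proof}

\begin{thm}
\label{thm:systems}
If $H$ has a real zero, then no sampling admits a transition. Otherwise, let $\ell_0:=\sum\pi/\Ima\zeta$, summed over the zeros $\zeta$ of $H$ with $\Ima\zeta>0$. Then for each $\ell>\ell_0$ there is $h>0$, depending only on $P$ and $\ell$, such that every interval $[a,a+\ell]\subset(0,T)$ carries a transition whenever $h_{\max}\leq h$.
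\end{thm}
\begin{proof}
In Proposition~\ref{prop:laplace}(iii), $\hat\nu$ is entire and $\hat v$ is positive on $\re$. This gives the first claim.

For the second, write $H=R/\Lambda$ in lowest terms, and put $N:=\deg\Lambda$ and $k:=N-\deg R\geq1$. Fix $\ell_1\in(\ell_0,\ell)$. For small $h$, the given interval contains two sampling instants at a distance $b\in[\ell_1,\ell]$. We translate them to $0$ and $b$.

The product $\prod_{\Ima\zeta>0}\bigl(1+e^{-\pi(s-\Rea\zeta)/\Ima\zeta}\bigr)$ is divisible by $R$. It is the transform of a positive measure on $[0,\ell_0]$ with an atom at $0$, and all translates of this measure annihilate $Z:=\ker R(-D)$. An element of $Z$ that is nonnegative on $[0,b]$ therefore vanishes on $[0,b-\ell_0]$, and hence identically. By Lemma~\ref{lem:alternative}, there is $\varphi\in Z$ such that
\[
 v_0(t):=\bigl(t(b-t)\bigr)^{k-1}e^{-\varphi(t)},\quad t\in[0,b],
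\]
extended by zero, is orthogonal to $Z$. By the implicit function theorem, $\varphi$ is continuous in $b$, so all bounds below are uniform for $b\in[\ell_1,\ell]$. By orthogonality, the causal solution of $R(D)w=v_0$ is supported in $[0,b]$. Then $\nu_0:=\Lambda(D)w$ satisfies $\hat v_0=H\hat\nu_0$. Division of $\Lambda$ by $R$ shows that $\nu_0$ consists of atoms at $0$ and $b$ and a bounded density.

We now move this density to the sampling instants. Divide $[0,b]$ into equal cells of small length $\epsilon$. If $h\leq\epsilon/(2N)$, each cell contains $N$ sampling instants that are at least $\epsilon/(2N)$ apart. Interpolation from $\ker\Lambda(-D)$ at these points is uniformly bounded on the cell, because after rescaling this space tends to the polynomials of degree less than $N$. So we can replace the density on the cell by a measure on these points, of total variation $O(\epsilon)$, such that the change $\mu$ annihilates $\ker\Lambda(-D)$.

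Let $\psi\in\ker\Lambda(D)$ agree for $t>0$ with the impulse response of $H$. Then $\psi(t)=O(|t|^{k-1})$ near $0$. The replacement changes $v_0(t)$ by
\[
 \int_{\tau\leq t}\psi(t-\tau)\,\dd\mu(\tau)=-\int_{\tau>t}\psi(t-\tau)\,\dd\mu(\tau).
\]
This vanishes outside the cell, and is $O\bigl(\epsilon\min(t,b-t)^{k-1}\bigr)$ inside it. For small $\epsilon$, treating all cells thus yields a function $v\geq v_0/2$. After normalization, $v$ satisfies Proposition~\ref{prop:laplace}(iii).
\end{proof}

\begin{rem}
\label{rem:zeros}
If $P$ has no pole at $0$, then $H(0)=0$. For instance, $1/(s+1)^2$ has the strictly increasing free response $-e^{-t}$, but no transition.

If $P$ has zeros, the admissible $h$ cannot be bounded below in terms of the poles. Indeed, for $t_i=ih$ the function $\hat\nu$ has period $2\pi\ii/h$, while $|\hat v(s)|\leq\hat v(\Rea s)$. For $P(s)=((s-1)^2+\epsilon^2)/s^3$, a transition therefore requires $|H(1+2\pi\ii/h)|\leq|H(1)|$. For any fixed $h$, this fails as $\epsilon\to0$.
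\end{rem}

\section{Sampling Condition for All-Pole Systems}
\label{sec:main}
In view of Remark~\ref{rem:zeros}, we consider the following class, which contains the example of~\cite{NagMar13}.

\begin{assum}
\label{ass:allpole}
We have $P=1/p$, where $p$ is a real polynomial with $p(0)=0$ whose roots lie in the strip $|\Ima s|\leq\Omega$, $\Omega>0$.
\end{assum}

In the proofs of this section, we rescale time so that $\Omega=1$, and put $h:=\pi/\sqrt2$.

\subsection{A one-sided estimate}
Let $L$ be a monic real polynomial of degree $N$. For $f\in C^N$, define
\[
 J_f(t):=\sum_{j=0}^{N-1}|f^{(j)}(t)|.
\]
We write $g_\pm:=\max(\pm g,0)$. The next proposition bounds a function with many zeros by the negative part of $L(D)F$ alone.

\begin{prop}
\label{prop:estimate}
Suppose that the roots of $L$ lie in $|\Ima s|\leq1$ and are not all real. There are $q\in\{1,2\}$ and $c_L>0$, depending only on $L$, such that
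\[
 \|J_F\|_q\leq c_L\bigl\|(L(D)F)_-\bigr\|_q
\]
for every real, compactly supported $F\in C^N(\re)$ that vanishes on an increasing sequence $(\tau_i)_{i\in\mathbb Z}$, unbounded in both directions, with $\tau_{i+1}-\tau_i\leq h$.
\end{prop}
\begin{proof}
Put $g:=L(D)F$. The symbol $\lesssim$ hides constants that depend only on $L$. List the nonreal roots as
\[
 \sigma_j\pm\ii\omega_j,\quad 0<\omega_j\leq1,\quad j=1,\dots,r,\qquad |\sigma_1|\leq\dots\leq|\sigma_r|.
\]
We distinguish two cases, according to how many of them are near the imaginary axis.

\medskip
{\em Case 1: $\sigma_k^2<k-1$ for some $k$.} Then $k\geq2$ and $N\geq4$. We take $q=2$.

Define the polynomial $Q$ by $Q(\xi^2)=|L(\ii\xi)|^2$. A pair of roots $\sigma\pm\ii\omega$ contributes the convex factor
\[
 Q_*(z)=z^2+2(\sigma^2-\omega^2)z+(\sigma^2+\omega^2)^2.
\]
For $z=2+d$ with $d\geq0$, the bound $\omega\leq1$ gives
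\[
 \begin{split}
 Q_*(z)-Q_*(0)&\geq(d+2)(d+2\sigma^2)\geq2d(1+\sigma^2),\\
 Q_*(z)-Q_*(1)&\geq(d+1)(d+1+2\sigma^2)\geq2d(1+\sigma^2+|\sigma|).
 \end{split}
\]
Moreover,
\[
 Q_*(0)\leq(1+\sigma^2)^2,\qquad
 Q_*(1)\leq(1+\sigma^2)^2+2\sigma^2\leq(1+\sigma^2)(1+\sigma^2+|\sigma|).
\]
By convexity, we conclude that
\begin{equation}
 Q_*(2+d)\geq\Bigl(1+\frac{2d}{1+\sigma^2}\Bigr)\max_{[0,1]}Q_*.
 \label{eq:factor}
\end{equation}
A real root $\sigma$ contributes the increasing factor $z+\sigma^2$. Let $M>0$ be the product of the maxima of all factors over $[0,1]$. Then $Q\leq M$ on $[0,1]$ and $Q\geq M$ on $[2,\infty)$. For the first $k$ pairs we have $1+\sigma_j^2<k$. Hence \eqref{eq:factor} and Bernoulli's inequality give, for $z=2+d>2$,
\begin{equation}
 Q(z)>M(1+2d/k)^k\geq M(1+d)^2=M(z-1)^2.
 \label{eq:product}
\end{equation}

Consider the continuous function
\[
 U(z):=\frac{(z-2)(z+1)^2}{(z-1)Q(z)},\quad z\geq2.
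\]
It vanishes at $2$ and at infinity. By \eqref{eq:product} and the identity
\[
 2(z-1)^3-(z-2)(z+1)^2=z(z-3)^2,
\]
we have $U<2/M$. Choose $c$ with $\max U<c<2/M$, and put
\[
 \Psi(z):=2-z-c\,\frac{1-z}{(1+z)^2}\,Q(z).
\]
On $[0,1]$ we have $\Psi\geq2-z-cM(1-z)>0$. On $[1,2)$ we have $\Psi\geq2-z>0$. On $[2,\infty)$ we have $\Psi>0$ because $c>U$. Since $\Psi(z)\sim cz^{N-1}$ at infinity, it follows that
\begin{equation}
 (1+z)^{N-1}\lesssim\Psi(z),\quad z\geq0.
 \label{eq:Psi}
\end{equation}

Wirtinger's inequality on each $[\tau_i,\tau_{i+1}]$ gives
\[
 \|F'\|_2^2\geq(\pi/h)^2\|F\|_2^2=2\|F\|_2^2.
\]
The kernel $K(t):=\frac12|t|e^{-|t|}$ is nonnegative, has integral $1$, and satisfies $\hat K(\ii\xi)=(1-\xi^2)/(1+\xi^2)^2$. By \eqref{eq:Psi} and Plancherel's theorem,
\[
 \|J_F\|_2^2\lesssim2\|F\|_2^2-\|F'\|_2^2-c\ipr{K*g}{g}\leq-c\ipr{K*g}{g}.
\]
On the other hand, $\ipr{K*g_+}{g_+}\geq0$ and $g_+=g+g_-$. Therefore
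\[
 -\ipr{K*g}{g}\leq2\ipr{K*g}{g_-}+\ipr{K*g_-}{g_-}
 \lesssim\|J_F\|_2\|g_-\|_2+\|g_-\|_2^2,
\]
where we used $\hat K(\ii\xi)L(\ii\xi)=O(|\xi|^{N-2})$ at infinity. These two inequalities yield $\|J_F\|_2\lesssim\|g_-\|_2$.

\medskip
{\em Case 2: $\sigma_j^2\geq j-1$ for all $j$.} We take $q=1$. We first construct a function $w$ such that
\begin{equation}
 1\lesssim w\lesssim1,\qquad\int wg=0.
 \label{eq:weight}
\end{equation}
If $L(0)=0$, then $w=1$ will do. Suppose that $L(0)\neq0$.

Let $w_1$ be the continuous function that equals $1$ at each $\tau_i$ and solves $((D+\sigma_1)^2+\omega_1^2)w_1=0$ in between. On a gap, $e^{\sigma_1t}(w_1-1)$ vanishes at both ends, and its image under $D^2+\omega_1^2$ is negative. Since $\omega_1h<\pi$, Sturm's comparison gives $w_1\geq1$. For an upper bound, translate and reflect so that the gap is $[0,d]$ and $\sigma_1\geq0$. There
\[
 w_1(t)=\frac{e^{-\sigma_1t}\sin\omega_1(d-t)+e^{\sigma_1(d-t)}\sin\omega_1t}{\sin\omega_1d}.
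\]
Put $\beta:=\max(1,|\sigma_1|)$ and $\theta:=t/d$. We have $\sin\omega_1d\geq\omega_1d/3$, because $(\sin h)/h>1/3$. We also have $\theta e^{-\beta h\theta}\leq1/(e\beta h)<1/(6\beta)$. Hence
\[
 1\leq w_1\leq3\bigl(1+\theta e^{\beta h(1-\theta)}\bigr)\leq\kappa:=3+\frac{e^{\beta h}}{2\beta}.
\]

Each remaining real linear or quadratic factor $L_*$ of $L$ has no root on the imaginary axis. So $L_*(-D)G_*=L_*(0)\delta_0$ has an integrable solution, and $\int G_*=1$. For a real root, $G_*\geq0$. For the $j$-th pair, $G_*$ is, up to reflection, a multiple of $e^{-|\sigma_j|t}\sin\omega_jt$ on $t>0$. Summing over its half-waves gives
\[
 \|G_*\|_1=\frac{1+\rho_j}{1-\rho_j},\qquad\rho_j:=e^{-\pi|\sigma_j|/\omega_j}.
\]
For $j\geq2$ we have $|\sigma_j|\geq\max(\beta,\sqrt{j-1})$, and so
\[
 \rho:=\sum_{j=2}^r\rho_j\leq\int_0^\infty e^{-\pi\max(\beta,\sqrt z)}\dd z
 =\Bigl(\beta^2+\frac{2\beta}{\pi}+\frac2{\pi^2}\Bigr)e^{-\pi\beta}\leq2\beta^2e^{-\pi\beta}.
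\]
As $\beta\geq1$, it follows that
\[
 \kappa\rho\leq6\beta^2e^{-\pi\beta}+\beta e^{-(\pi-h)\beta}
 \leq6e^{-\pi}+\frac1{e(\pi-h)}<0.7.
\]
Let $G$ be the convolution of all the $G_*$, with $G=\delta_0$ if there are none. It has integral $1$, and total variation at most $\prod_{j\geq2}\frac{1+\rho_j}{1-\rho_j}\leq\frac{1+\rho}{1-\rho}$. Since $|w_1-\frac{\kappa+1}2|\leq\frac{\kappa-1}2$, the function $w:=G*w_1$ satisfies $w\lesssim1$ and
\[
 w\geq\frac{\kappa+1}2-\frac{\kappa-1}2\cdot\frac{1+\rho}{1-\rho}=\frac{1-\kappa\rho}{1-\rho}>0.3.
\]
Furthermore, $L(-D)w$ is a multiple of $((D+\sigma_1)^2+\omega_1^2)w_1$, which is a measure carried by the $\tau_i$. Since $F$ vanishes there, \eqref{eq:weight} holds. In particular,
\begin{equation}
 \|g\|_1\lesssim\|g_-\|_1.
 \label{eq:L1}
\end{equation}

It remains to bound $J_F$ by $g$. We claim that each nonzero $\varphi\in\ker L(D)$ has a zero-free closed interval of length $h$ in $[0,\infty)$. Taking out the dominant growth, write $\varphi=t^ke^{\sigma t}\psi$, where $\psi-\psi_0$ and $\psi'-\psi_0'$ tend to $0$ as $t\to\infty$, and $\psi_0$ is a nonzero trigonometric sum with frequencies in $[-1,1]$. If the claim failed, Wirtinger's inequality for $\psi$ would show that the mean of $(\psi_0')^2$ is at least twice that of $\psi_0^2$. This contradicts Parseval's identity.

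By compactness, there are $c_0,T_1>0$ such that every $\varphi\in\ker L(D)$ satisfies $|\varphi|\geq c_0J_\varphi(0)$ on some closed interval of length $h$ in $[0,T_1]$. Given $t$, apply this, after translation, to the solution that has the same initial data as $F$ at $t$. The interval obtained contains some $\tau_i$. Evaluating the variation of constants formula for $F$ at $\tau_i$ gives $J_F(t)\lesssim\int_t^{t+T_1}|g|$. Integration in $t$ and \eqref{eq:L1} complete the proof.
\end{proof}

\subsection{A Rolle theorem}
The strip is invariant under real translations, so Proposition~\ref{prop:estimate} applies to $L(s+\gamma)$ for every $\gamma\in\re$. We use this to rule out every possible growth rate of a counterexample to the following theorem.

\begin{thm}
\label{thm:rolle}
Let $L$ be a real polynomial of degree $N\geq1$ with roots in $|\Ima s|\leq\Omega$, $\Omega>0$. There is $\ell>0$, depending only on $L$ and $\Omega$, with the following property. If a real function $f\in C^N$ vanishes at points $\tau_0<\dots<\tau_k$ such that
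\[
 \max_i(\tau_i-\tau_{i-1})\leq\frac{\pi}{\sqrt2\,\Omega},\qquad\tau_k-\tau_0\geq\ell,
\]
then $L(D)f$ has a zero in $[\tau_0,\tau_k]$.
\end{thm}
\begin{proof}
If all roots are real, apply the classical Rolle theorem $N$ times. Otherwise take $L$ monic, and suppose that no $\ell$ exists. After translations and changes of sign, we obtain for each integer $k\geq1$ a function $f_k$ with $L(D)f_k>0$ on $[-6,k+6]$ and with a sequence of zeros, of gaps at most $h$, that spans this interval. Write $J_k:=J_{f_k}$.

We first show that, with $c_1$ depending only on $L$,
\begin{equation}
 J_k(t')\leq c_1J_k(t)\quad\text{for }t,t'\in[-3,k+3],~|t-t'|\leq1.
 \label{eq:harnack}
\end{equation}
The impulse response $G$ of $1/L$ is positive on $(0,\pi)$, since it is a convolution of causal functions $e^{\sigma t}$ and $\omega^{-1}e^{\sigma t}\sin\omega t$ with $0<\omega\leq1$. Choose a zero $\tau$ of $f_k$ in $[t+\frac12,t+\frac12+h]$, and note that $\frac12+h<3$. Variation of constants gives
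\[
 \int_t^\tau G(\tau-t')\,(L(D)f_k)(t')\,\dd t'\lesssim J_k(t).
\]
The integrand is nonnegative, and $G$ has a positive minimum on $[\frac14,3]$. Thus $\int_t^{t+1/4}L(D)f_k\lesssim J_k(t)$. It follows that $J_k(t)>0$, and that $J_k\lesssim J_k(t)$ on $[t,t+\frac14]$. The same argument applies to $(-1)^Nf_k(-t)$ and $(-1)^NL(-s)$. Iterating the two bounds proves \eqref{eq:harnack}.

By \eqref{eq:harnack}, along a subsequence the limits $z_j:=\lim_kJ_k(j)/J_k(0)$ exist for all integers $j\geq0$, and $c_1^{-j}\leq z_j\leq c_1^j$. Hence
\[
 \gamma:=\limsup_{j\to\infty}\frac{\log z_j}{j}
\]
is finite. Let $q$ be given by Proposition~\ref{prop:estimate} for $L(s+\gamma)$, and put $w_j:=(e^{-\gamma j}z_j)^q$. Then
\begin{equation}
 \limsup_{j\to\infty}w_j^{1/j}=1.
 \label{eq:neutral}
\end{equation}

For integers $0\leq a\leq b\leq k$, take a smooth $\chi\geq0$ that equals $1$ on $[a,b+1]$ and is supported in $[a-1,b+2]$, with $\chi$ and its derivatives bounded independently of $a$ and $b$. Put $F:=\chi e^{-\gamma t}f_k$. By the Leibniz rule, $L(D+\gamma)F$ is the sum of the nonnegative function $\chi e^{-\gamma t}L(D)f_k$ and an error. The error is $O(e^{-\gamma t}J_k)$ and is supported in $[a-1,a]\cup[b+1,b+2]$. Apply Proposition~\ref{prop:estimate} and \eqref{eq:harnack}, divide by $J_k(0)$, and let $k\to\infty$. We obtain
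\begin{equation}
 \sum_{j=a}^bw_j\leq c_2(w_a+w_b),\qquad0\leq a\leq b,
 \label{eq:boundary}
\end{equation}
with $c_2>1$ independent of $a$ and $b$.

If $\sum w_j$ converges, let $b\to\infty$ in \eqref{eq:boundary}. The tails $E_a:=\sum_{j\geq a}w_j$ satisfy $E_a\leq c_2(E_a-E_{a+1})$. Hence $w_a\leq E_a$ decays geometrically, contrary to \eqref{eq:neutral}. If $\sum w_j$ diverges, take $a=0$. For large $b$, the partial sums satisfy $S_b\leq2c_2w_b=2c_2(S_b-S_{b-1})$. Hence $S_b$ and $w_b$ grow geometrically, again contrary to \eqref{eq:neutral}.
\end{proof}

\subsection{Existence of transitions}
We can now prove the main result.

\begin{thm}
\label{thm:main}
Under Assumption~\ref{ass:allpole}, there is $\ell>0$, depending only on $P$ and $\Omega$, such that every interval $[a,a+\ell]\subset(0,T)$ carries a transition whenever
\[
 h_{\max}\leq\frac{\pi}{\sqrt2\,\Omega}.
\]
\end{thm}
\begin{proof}
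If $n=1$, a linear ramp between two sampling instants is a transition. Let $n\geq2$. Then $H=1/\Lambda$, where $\Lambda(s):=p(s)p(-s)/s$ has degree $2n-1\geq3$ and has its roots in the strip. Let $\ell$ exceed by $2h$ the length given by Theorem~\ref{thm:rolle} for $L(s)=\Lambda(-s)$. The sampling instants $\tau_0<\dots<\tau_k$ in $[a,a+\ell]$ then satisfy the hypotheses of that theorem.

Let $\mathcal N$ be the space of real measures on $\{\tau_0,\dots,\tau_k\}$ that annihilate $\ker\Lambda(-D)$. For $\nu\in\mathcal N$, the causal solution $v_\nu$ of $\Lambda(D)v_\nu=\nu$ is continuous and supported in $[\tau_0,\tau_k]$. Suppose that there is no transition. By Proposition~\ref{prop:laplace}, no $v_\nu$ other than $0$ is nonnegative. By Lemma~\ref{lem:alternative}, some positive continuous function $g$ on $[\tau_0,\tau_k]$ is orthogonal to every $v_\nu$. Solve $\Lambda(-D)f=g$. Then
\[
 \int f\,\dd\nu=\int gv_\nu=0\quad\text{for all }\nu\in\mathcal N.
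\]
By linear algebra, $f$ agrees at all $\tau_i$ with an element of $\ker\Lambda(-D)$. Subtracting this element, we get a function that vanishes at all $\tau_i$ and whose image under $\Lambda(-D)$ is positive. This contradicts Theorem~\ref{thm:rolle}.
\end{proof}

\section{Effect of Jitter}
\label{sec:jitter}
We first recall what happens under Assumption~\ref{ass:allpole} for uniform sampling, $t_i=ih_0$. The exponential B-spline~\cite{UnsBlu05} has the transform
\begin{equation}
 \prod_{\Lambda(\lambda)=0}\frac{1-e^{-(s-\lambda)h_0}}{s-\lambda}.
 \label{eq:cardinal}
\end{equation}
A real root contributes a nonnegative convolution factor. A pair $\sigma\pm\ii\omega$ contributes $\omega^{-1}e^{\sigma t}\sin(\omega\min(t,2h_0-t))$ on $[0,2h_0]$, which is nonnegative if $\omega h_0\leq\pi$. By Proposition~\ref{prop:laplace}, any $2n-1$ consecutive gaps in $(0,T)$ therefore carry a transition when $h_0\leq\pi/\Omega$.

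The next theorem shows that this is fragile as soon as $h_0$ exceeds the bound of Theorem~\ref{thm:main}. Its second part shows that allowing approximately flat ends does not remove the obstruction. We again take $\Omega=1$.

\begin{thm}
\label{thm:sharp}
Let $\pi/\sqrt2<h_0\leq\pi$. There are $c>0$ and $\vartheta\in(0,1)$, depending only on $h_0$, such that the following hold for all $r,m\geq1$ and
\[
 P(s)=\frac1{s(s^2+1)^r},\qquad t_i=ih_0+(-1)^i\Delta,\quad0<\Delta<h_0/2.
\]
\begin{enumerate}
\item[(a)] If $\Delta\geq c\vartheta^r$, then no interval carries a transition.
\item[(b)] There is $T_0$, depending only on $h_0$ and $r$, such that every feasible $y$ satisfies
\[
 y(\tau+1)-y(\tau)\leq\frac{c\vartheta^r}{\Delta}\bigl(y(T)-y(0)\bigr),\qquad T_0\leq\tau\leq T-T_0.
\]
\end{enumerate}
In particular, the constant $\pi/\sqrt2$ cannot be increased in Theorem~\ref{thm:rolle} or in Theorem~\ref{thm:main}.
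\end{thm}
\begin{proof}
Here $\Lambda(s)=-s(s^2+1)^{2r}$; put $L(s):=\Lambda(-s)=s(s^2+1)^{2r}$. For $y\in\Sp$, we have $p(D)y=u$ and $p(-D)u=\sum_i\eta_i\delta_{t_i}$ on $(0,T)$. Hence
\begin{equation}
 \int_0^T\dot y\,L(D)F=0
 \label{eq:test}
\end{equation}
for every smooth $F$ with compact support in $(0,T)$ that vanishes at the $t_i$.

Put $\omega:=\pi/h_0\in[1,\sqrt2)$ and $\epsilon:=\sin\omega\Delta\geq2\Delta/\pi$. The function $f(t):=\epsilon-\sin\omega t$ vanishes at every sampling instant. Since $|1-\omega^2|<1$, we can choose $\gamma\in(0,\frac12)$ and $\vartheta\in(0,1)$ such that $|1+(s+\ii\omega)^2|^2\leq\vartheta|1+s^2|^2$ for all complex $s$ with $|s|\leq2\gamma$. On this disc,
\[
 E(s):=\frac{L(s+\ii\omega)}{(1+s^2)^{2r}}
\]
is analytic and satisfies $|E|\leq3\vartheta^r$.

(a) We compute
\begin{equation}
 L(D)\bigl[e^{\gamma t}f\bigr]=(1+\gamma^2)^{2r}e^{\gamma t}\Bigl(\epsilon\gamma-\Ima\bigl(E(\gamma)e^{\ii\omega t}\bigr)\Bigr).
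 \label{eq:certificate}
\end{equation}
This is positive on $\re$ if $\epsilon\gamma>3\vartheta^r$, which holds when $\Delta\geq c\vartheta^r$ and $c\geq5/\gamma$. If $y$ were a transition on $[a,b]$, we could multiply $e^{\gamma t}f$ by a cutoff equal to $1$ near $[a,b]$ and contradict \eqref{eq:test}.

(b) Let
\[
 S(t):=\int_0^t\frac{1-\cos\gamma t'}{\pi\gamma t'^2}\,\dd t'.
\]
Then $S'\geq0$, $S'>0$ on $[0,1]$, $|S|\leq1$, and $S$ has exponential type $\gamma$. By Bernstein's inequality, $|S^{(j)}|\leq\gamma^j$. Hence $\varphi:=(1+D^2)^{-2r}S$ is defined by a convergent power series in $D$, and $\varphi$ and all its derivatives are bounded. We have $L(D)\varphi=S'$. By Cauchy's estimates for the coefficients of $E$,
\[
 |L(D+\ii\omega)\varphi|=|E(D)S|\leq3\vartheta^r\sum_{j\geq0}2^{-j}=6\vartheta^r.
\]
Therefore $L(D)[f(t)\varphi(t-\tau)]\geq\epsilon S'(t-\tau)-6\vartheta^r$. Fix a smooth $\chi$ with $0\leq\chi\leq1$, equal to $1$ on $[-\frac12,\frac12]$ and supported in $(-1,1)$, and put
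\[
 F(t):=\chi\bigl((t-\tau)/T_0\bigr)f(t)\varphi(t-\tau).
\]
The terms of $L(D)F$ that contain derivatives of $\chi$ are $O(1/T_0)$, uniformly in $t$, $\tau$ and $\Delta$. Choose $T_0\geq2$ so that their sum is at most $\vartheta^r$ in absolute value. Since $\dot y\geq0$, \eqref{eq:test} gives
\[
 \epsilon\Bigl(\min_{[0,1]}S'\Bigr)\bigl(y(\tau+1)-y(\tau)\bigr)\leq7\vartheta^r\bigl(y(T)-y(0)\bigr),
\]
which is (b) for a suitable $c$.

Finally, given $h'>\pi/\sqrt2$, choose $h_0$ and $\Delta$ as in the statement with $h_0+2\Delta\leq h'$, and then choose $r$ with $c\vartheta^r\leq\Delta$. By (a) and \eqref{eq:certificate}, Theorems~\ref{thm:main} and~\ref{thm:rolle} both fail for the bound $h'$.
\end{proof}

\section{Example}
\label{sec:example}
The effect is already visible at low order. Consider
\[
 P(s)=\frac1{s(s^2+1)^2},
\]
for which $n=5$, $\Omega=1$, and the Nyquist period is $\pi$. By Theorem~\ref{thm:main}, every sampling with gaps at most $2.22$ has transitions on all sufficiently long intervals. By \eqref{eq:cardinal}, the uniform sampling $t_i=3i$ has a transition on any nine consecutive gaps in $(0,T)$.

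Now move the instants to
\[
 t_i=3i+0.01\,(-1)^i.
\]
We use the identity \eqref{eq:certificate} with $r=2$, $\omega=\pi/3$ and $\gamma=0.03$. Here $|1+(\gamma+\ii\omega)^2|^2<0.0132$ and $|\gamma+\ii\omega|<1.05$, so
\[
 \frac{|E(\gamma)|}{\gamma}<\frac{1.05\times0.0132^2}{0.03}<0.007<\sin\frac{\pi}{300}=\epsilon.
\]
Thus \eqref{eq:certificate} is positive, and there is no transition. After a jitter of one third of one percent of the period, no feasible curve takes the values $0,0,1,1$, however long the record and however far apart the four points.

\section{Conclusion}
\label{sec:conclusion}
In this paper, we have characterized the minimal linear systems whose splines, with knots at suitable sampling instants, can move monotonically between two levels. For all-pole systems with an integrator, we have shown that $\pi/(\sqrt2\,\Omega)$ is the largest bound on the sampling gaps that guarantees such transitions for all orders. Our proof of Theorem~\ref{thm:main} uses compactness and gives no explicit value for the length $\ell$. It remains to estimate this length in terms of the order, and to find sharp sampling conditions for systems with nonreal zeros.

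\end{document}
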